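\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Rm}{R^{\min}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cproblem}[3]{\medskip\noindent\textbf{#1}\\ INSTANCE: #2\\ QUESTION: #3\medskip}

\title{A Conditional Dichotomy for the Running Time of\\ Incremental Temporal Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a finite temporal constraint language. Suppose that $m$ constraints arrive one at a time, and that consistency has to be reported after each of them. We show that total time $m^{1+o(1)}$ suffices if the constraint satisfaction problem of the language can be solved by Datalog. For every other language, time $m^{2-o(1)}$ is necessary unless the Hitting Set conjecture fails. This bound is attained for all languages whose problem is expressible in fixed-point logic, including the ll-closed ones. For instances that are given all at once we obtain a partial classification. In particular, we solve Ord-Horn constraints in almost-linear time and mi-closed constraints in time $O(m^{3/2}\sqrt{\log m})$, and we show that ll-closed constraints are at least as hard as B\"uchi games.
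\end{abstract}

\section{Introduction}
A planner, a scheduler, or a satisfiability solver rarely hands its temporal constraints to a reasoner all at once. It asserts a constraint, asks whether the constraints are still consistent, and chooses its next step according to the answer. What matters in such applications is the total time spent on the whole sequence. This paper studies that time for \emph{temporal constraint languages}, the sets of relations that are first-order definable in $(\mathbb Q,<)$.

Two classical tractable languages are the point algebra~\cite{VKB} and its extension Ord-Horn, due to Nebel and B\"urckert~\cite{NB}. Both can be solved by local consistency, and hence by Datalog. Koubarakis~\cite{Kou} found a quadratic algorithm for Ord-Horn. Gerevini~\cite{Ger} gave incremental algorithms for both languages that improve on recomputation from scratch.

Bodirsky and K\'ara~\cite{BK} introduced the larger class of \emph{ll-closed} constraints, which also contains the AND/OR precedence constraints from scheduling~\cite{MSS}. They proved two results about it. The first is a quadratic algorithm. The second is that Datalog cannot solve the problem, even for the single relation
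\[ \Rm=\{(x,y,z)\mid x>y\vee x>z\}. \]
The same authors determined all tractable temporal languages~\cite{BK2}. Later, Bodirsky and Rydval~\cite{BR} determined which of these can be solved by Datalog and which by fixed-point logic.

These classifications do not say which running times are achievable. Datalog may even seem irrelevant to that question, since a given set of $\Rm$ constraints can be solved in linear time.

We show that, for incremental reasoning and under a standard conjecture, Datalog is exactly the borderline (Theorem~\ref{thm:main}). If a finite temporal language can be solved by Datalog, then $m$ assertions can be processed in total time $m^{1+o(1)}$. If it cannot, then even randomized algorithms need time $m^{2-o(1)}$, unless the Hitting Set conjecture of Abboud, Vassilevska Williams, and Wang~\cite{AVW} is false. So, under this conjecture, no language has an exponent strictly between $1$ and $2$. We also give algorithms with total time $O(m^2\log m)$ for all languages that can be solved in fixed-point logic.

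The lower bound has to overcome an obstacle. If the sequence of $\Rm$ constraints is known in advance, binary search finds the first inconsistent prefix in time $O(m\log m)$. A reduction that merely writes down a sequence and reads off the answers therefore cannot work. Ours builds a search structure that can be reused once a solution to the previous search is known. It trains the given algorithm on random searches, and then uses its running time as part of the answer.

We finally turn to instances that are given all at once. The class of \emph{mi-closed} constraints is one of the maximal tractable classes of~\cite{BK2}, and we solve it in time $O(m^{3/2}\sqrt{\log m})$. In contrast, an algorithm with running time $O(m^{2-\varepsilon})$ for ll-closed constraints would give one for B\"uchi games, which is a long-standing open problem~\cite{CH}. Theorem~\ref{thm:static} extends these results to a classification of two large families of languages. Unlike Theorem~\ref{thm:main}, it does not cover all languages.

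We build on several earlier results and techniques. The case distinctions rest on~\cite{BK2,BR}. The almost-linear bound is a short consequence of the algorithm of Chen, Kyng, Liu, Meierhans, and Probst Gutenberg for incremental strongly connected components~\cite{CKLMP}. Our algorithms for mi-closed constraints adapt Allamigeon's search for terminal components of hypergraphs~\cite{All}, the monotone levels of Even and Shiloach~\cite{ES}, and the balance of local and global searches used for end components in~\cite{CH}. The lower bound uses path copying~\cite{DSST}, the rollback of updates as in~\cite{AV}, and the averaging argument known from online-to-batch conversions in learning theory.

\section{Temporal Constraint Languages}\label{sect:tcl}
Throughout, $\Gamma$ is a fixed finite set of relations that are first-order definable in $(\mathbb Q,<)$. Constants in running times may depend on $\Gamma$. The machine model is the word RAM.

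\cproblem{$\CSP(\Gamma)$}{A set $\Phi$ of $m$ constraints $R(x_1,\dots,x_k)$ with $R\in\Gamma$.}{Does some assignment of rational numbers satisfy $\Phi$?}

An \emph{incremental algorithm} for $\CSP(\Gamma)$ is given $m$ and then receives at most $m$ constraints, which may mention new variables. After each constraint it must report whether the constraints received so far are satisfiable. (By doubling, the knowledge of $m$ is inessential.) From a randomized algorithm we only require that, for every fixed sequence, each answer is correct with probability $2/3$, and we measure its expected total time. We write $N=O(m)$ for a bound on the number of variables. A satisfiable instance has a solution with values in $\{1,\dots,N\}$.

A relation is \emph{pp-definable} in $\Gamma$ if it can be defined from the relations of $\Gamma$ and equality by conjunction and existential quantification. It is then preserved by all operations that preserve $\Gamma$. We say that $\Gamma$ \emph{pp-constructs} a structure $\Delta$ if $\Delta$ is homomorphically equivalent to a structure on some $\mathbb Q^k$ whose relations are pp-definable in $\Gamma$.

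\begin{lemma}\label{lem:pp}
Suppose that $\Gamma$ pp-constructs a structure $\Delta$ with finitely many relations. Then $\CSP(\Delta)$ reduces to $\CSP(\Gamma)$ in linear time. Moreover, a sequence of $m$ constraints over $\Delta$ can be translated online, in time $O(m\log m)$, into a sequence of constraints over $\Gamma$, so that satisfiability is preserved at every step.
\end{lemma}
\begin{proof}
Replace each variable by $k$ variables and each constraint by its definition, with fresh quantified variables. It remains to remove the equalities. In the static case we contract them. In the incremental case we keep a representative of each class of identified variables, and state all constraints on representatives. When two classes merge, we keep the representative of the larger one and state the constraints on the smaller one again. This happens $O(\log m)$ times per constraint. The resulting instance contains the contracted instance and maps homomorphically to it, so the two are equisatisfiable.
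\end{proof}

The classifications of~\cite{BK2,BR} use binary operations called ll, min, mi, and mx. Their \emph{duals} arise by reversing the order, and all our arguments can be dualized.

\begin{theorem}[from \cite{BK2}]\label{thm:BK}
If $\Gamma$ is not preserved by ll, min, mi, mx, one of their duals, or a constant operation, then $\CSP(\Gamma)$ is NP-complete.
\end{theorem}

\begin{theorem}[from {\cite[Theorems 1.2 and 1.3]{BR}}]\label{thm:BR}
$\CSP(\Gamma)$ can be solved by Datalog if and only if $\Gamma$ is preserved by both ll and dual ll, or by a constant operation. Otherwise $\Gamma$ pp-constructs $(\mathbb Q,\Rm)$ or the Boolean structure with the 1-in-3 relation. Moreover, $\CSP(\Gamma)$ is expressible in fixed-point logic if and only if $\Gamma$ is preserved by ll, min, mi, one of their duals, or a constant operation.
\end{theorem}

The operation min is the usual minimum. About the other operations we need only the following facts.

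A relation is preserved by ll if and only if it is defined by a conjunction of \emph{ll-Horn clauses}~\cite{BK}. These have one of the forms
\begin{align*}
\theta&\rightarrow (z_0>z_1\vee\dots\vee z_0>z_l) &&\text{(\emph{strict}),}\\
\theta&\rightarrow (z_0>z_1\vee\dots\vee z_0>z_l\vee z_0=z_1=\dots=z_l) &&\text{(\emph{weak}),}
\end{align*}
where the \emph{premise} $\theta$ is a conjunction of equalities. We call $l\ge0$ the \emph{width}. The clauses of width at most one define precisely the Ord-Horn relations. An ll-closed relation is also preserved by $\lex$, where $\lex(s,t)$ orders the entries as in $s$ and breaks ties as in $t$. Dual ll preserves $<$ but not $\Rm$~\cite{BK}.

A \emph{min-set} of a relation is the set of positions at which one of its tuples attains its minimum. We count $\emptyset$ as a min-set, too. A relation $R$ is \emph{shuffle-closed} if for all $s,t\in R$ and $c\in\mathbb Q$ it contains the following tuples: the entries with $s[i]\le c$ come first and are ordered as in $s$, and the other entries are ordered as in $t$. Relations preserved by min, mi, or mx are shuffle-closed, and their min-sets are closed under union, intersection, or symmetric difference, respectively~\cite{BK2}.

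\section{Clauses for ll-closed and mi-closed Languages}
We begin by extracting useful tuples from an ll-Horn clause that cannot be shortened.

\begin{lemma}\label{lem:critical}
Let $R$ be ll-closed and $t\notin R$. Among the ll-Horn clauses that hold on $R$ and fail on $t$, take one of minimal width $l$, and strengthen its premise $\theta$ to all equalities that hold in $t$. If $l\ge2$, then for each $i\in\{1,\dots,l\}$ some $s_i\in R$ satisfies $\theta$ and $z_i<z_0<z_j$ for all $j\notin\{0,i\}$.
\end{lemma}
\begin{proof}
The tuple $t$ satisfies $z_0\le z_j$ for all $j\ge 1$. If it satisfied $z_0=z_j$, this equality would belong to $\theta$, and $z_j$ could be dropped. Hence $t$ satisfies $z_0<z_j$ for all $j\geq 1$.

Let $J$ be a non-empty proper subset of $\{1,\dots,l\}$. The weak clause with premise $\theta$ on $z_0$ and the $z_j$ with $j\in J$ fails on $t$. By minimality it does not hold on $R$. So some $u_J\in R$ satisfies $\theta$ and $z_0\le z_j$ for all $j\in J$, with at least one strict inequality.

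In particular, there are tuples $s\in R$ that satisfy $\theta$ and $z_0\le z_j$ for all $j\ne i$. Choose one for which the set $J$ of those $j\notin\{0,i\}$ with $z_0=z_j$ is smallest. If $J$ were non-empty, $\lex(s,u_J)$ would be a better choice. So $J$ is empty. Since $s$ satisfies the clause and $l\geq 2$, it satisfies $z_i<z_0$.
\end{proof}

This gives a short proof of the following fact (cf.~\cite{BR}).

\begin{corollary}\label{cor:OH}
A relation $R$ that is preserved by ll and by dual ll is Ord-Horn.
\end{corollary}
\begin{proof}
Otherwise Lemma~\ref{lem:critical} applies to some $t$ with $l\ge2$. Consider
\[ R\wedge\theta\wedge z_0<a\wedge b<z_1\wedge c<z_2\wedge\dots\wedge c<z_l, \]
where the variables of $R$ are existentially quantified. Some $z_j$ with $j\geq 1$ is at most $z_0$, so the formula implies $\Rm(a,b,c)$. Conversely, if $a>b$ or $a>c$, then it is satisfied by an image of $s_1$ or $s_2$, respectively, under an automorphism of $(\mathbb Q,<)$. So $\Rm$ is pp-definable from $R$ and $<$. This is impossible, because dual ll does not preserve $\Rm$.
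\end{proof}

An \emph{mi-clause} is a formula
\[ x\ne q_1\vee\dots\vee x\ne q_k\ \vee\ x\ge p\ \vee\ x>z_1\vee\dots\vee x>z_l , \]
where $k,l\geq 0$ and the literal $x\ge p$ may be missing. We call $\{x,q_1,\dots,q_k\}$ its \emph{body} and $p$ its \emph{conclusion}. It is known that these clauses define the mi-closed relations (see~\cite{BR}). We need the following version of this fact, which applies in particular to every mi-closed relation.

\begin{lemma}\label{lem:miclauses}
Let $R$ be shuffle-closed, and suppose that the min-sets of every projection of $R$ are closed under intersection. Then $R$ is defined by a conjunction of mi-clauses.
\end{lemma}
\begin{proof}
Let $t\notin R$. Let $L_1,\dots,L_h$ be the classes of equal entries of $t$ in increasing order, and let $U_i=L_i\cup\dots\cup L_h$. Suppose that each $L_i$ is a min-set of the projection of $R$ to $U_i$. Shuffling the corresponding tuples of $R$ one after the other then yields a tuple of $R$ that is ordered like $t$, a contradiction. So this fails for some $i$.

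Pick $x\in L_i$. Take the clause with the literals $x\ne q$ for $q\in L_i\setminus\{x\}$ and $x>z$ for $z\in U_i\setminus L_i$. If some min-set of the projection contains $L_i$, the least such min-set has an element $p\notin L_i$, and we add the literal $x\ge p$. The clause holds on $R$ and fails on $t$.
\end{proof}

\section{Algorithms for Temporal Constraints}\label{sect:alg}
Our first algorithm relies on the following result.

\begin{theorem}[from {\cite[Theorem 1.8]{CKLMP}}]\label{thm:scc}
The strongly connected components of a directed graph can be maintained explicitly and deterministically under $m$ edge insertions in total time $m^{1+o(1)}$.
\end{theorem}

We call an ll-Horn clause \emph{narrow} if it is strict or has width at most one. Narrow clauses cover both Ord-Horn and AND/OR precedence constraints.

\begin{proposition}\label{prop:OH}
If $\Gamma$ is Ord-Horn, then $\CSP(\Gamma)$ has an incremental algorithm with total time $m^{1+o(1)}$. If the relations of $\Gamma$ are defined by narrow clauses, then a single instance can be solved in time $m^{1+o(1)}$.
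\end{proposition}
\begin{proof}
Ord-Horn constraints can be written with clauses $\theta\rightarrow x\ge y$ and $\theta\rightarrow\mathit{false}$. We maintain a graph on the variables. A clause becomes \emph{active} as soon as each equality in its premise joins two variables of the same strongly connected component. When $\theta\rightarrow x\ge y$ becomes active, we insert the edge $xy$, which may activate further clauses.

By induction, every solution satisfies $x\ge y$ for all edges $xy$, and is therefore constant on components. So the instance is unsatisfiable if a clause $\theta\rightarrow\mathit{false}$ is active. Otherwise, give the components distinct values that decrease along edges. This satisfies the conclusions of the active clauses and falsifies all other premises.

To detect active clauses, we count the open equalities of each clause. When two components merge, we inspect the equalities on the variables of the smaller one. This takes time $O(m\log m)$ in total, and Theorem~\ref{thm:scc} gives the first claim.

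For the second claim, run this algorithm on the weak clauses of width one, and contract the components. Let $\Psi$ consist of $x>y$ for every edge $xy$ between different components, together with the conclusions of all strict clauses whose premises have become trivial. A solution of $\Psi$ can be made injective by breaking ties, and then it solves the instance. Conversely, let $s$ solve the instance, and let $t$ be the assignment to the components described above. Then $\lex(s,t)$ solves $\Psi$. Finally, $\Psi$ consists of AND/OR precedence constraints and can be solved in linear time~\cite{MSS}.
\end{proof}

Now let $\Phi$ be a set of mi-clauses of bounded length on the variables $V$. For $U\subseteq V$, let $\Phi[U]$ be the set of clauses that have all their variables in $U$. Following~\cite{BK2}, a non-empty set $S\subseteq U$ is called \emph{free in $U$} if every clause of $\Phi[U]$ whose body lies in $S$ has a conclusion, and this conclusion lies in $S$. We use three properties of free sets.
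\begin{itemize}
\item[(F1)] If $f$ solves $\Phi$ and $U\neq\emptyset$, then the elements of $U$ on which $f$ is smallest form a free set in $U$.
\item[(F2)] A set that is free in $U$ is free in every subset of $U$ that contains it.
\item[(F3)] If $V$ can be emptied by repeatedly removing a free set, then $\Phi$ is satisfiable.
\end{itemize}
The first two are immediate. For (F3), give the $i$-th removed set the value $i$. Given a clause, consider the first removed set $S$ that contains one of its variables. If $x\notin S$, then that variable is smaller than $x$, and its literal holds. If $x\in S$, then either some $q_j$ is not in $S$, or the conclusion is in $S$. In all cases the clause is satisfied.

The \emph{volume} $\vol(K)$ of a set $K$ of variables is $|K|$ plus the number of occurrences of these variables in $\Phi$.

\begin{lemma}\label{lem:sweep}
There is a procedure $\mathrm{Sweep}(U,K)$, for $K\subseteq U$, that runs in time $O(\vol(K)\log m)$ and returns a set $D\subseteq K$ with two properties. First, $D$ can be removed from $U$ by repeatedly removing a free set. Second, $D$ contains every subset of $K$ that is free in $U$.
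\end{lemma}
\begin{proof}
We keep a stack of disjoint sets of variables, called classes. Every other variable of $U$ is \emph{new}, \emph{done}, or \emph{bad}. Initially the stack is empty, the variables in $K$ are new, and those in $U\setminus K$ are implicitly bad. A clause of $\Phi[U]$ is put on the list of a class as soon as its body lies in that class. When classes merge, their lists are joined.

Whenever the stack is empty, we push a new variable as a singleton. If there is none, we return the set $D$ of done variables. Otherwise, let $Q$ be the top class. If its list is empty, we pop $Q$ and mark its variables done. If not, we inspect the first clause on the list, with conclusion $p$.
\begin{itemize}
\item If $p$ is missing or bad, mark all variables on the stack bad and clear the stack.
\item If $p$ is done or belongs to $Q$, discard the clause.
\item If $p$ is new, push $\{p\}$.
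\item If $p$ belongs to a lower class, merge that class with all classes above it.
\end{itemize}

When $Q$ is popped, every clause of $\Phi[U]$ with body in $Q$ has a conclusion that is in $Q$ or already done. So $Q$ is free once the earlier done variables are removed. This proves the first property.

Let $S\subseteq K$ be free in $U$. Every step preserves the following invariant: $S$ contains no bad variable, and if $S$ meets a class on the stack, then it contains this class and all classes above it. Indeed, if $S$ meets the stack, then it contains $Q$, so the inspected clause has a conclusion in $S$. In the end every variable is done or bad, and so $S\subseteq D$.

Each step pushes a variable, discards a clause, or reduces the number of classes. To fill the lists, we scan the occurrences of a variable when it is pushed, and whenever its class is the smaller one in a merge of two classes. This gives the time bound.
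\end{proof}

\begin{theorem}\label{thm:quadratic}
If $\Gamma$ is preserved by ll, min, or mi, then $\CSP(\Gamma)$ has a deterministic incremental algorithm with total time $O(m^2\log m)$.
\end{theorem}
\begin{proof}
Suppose that $\Gamma$ is preserved by ll. The procedure Spec of~\cite{BK} takes linear time. It either decides satisfiability, or finds at least two variables that are equal in all solutions. After each insertion, we call Spec and contract such variables until we obtain a decision. Contractions remain valid when further constraints arrive, so there are at most $m+N$ calls in total.

Suppose that $\Gamma$ is preserved by min. We keep a level $\lambda(x)$ for each variable, initially $1$. As long as $\lambda$ violates a constraint, we raise the levels of its variables to the least integer tuple above them that satisfies it. If the constraint is satisfiable at all, this tuple exists by closure under min, and we find it in constant time by trying all order types. The levels stay below every solution with values in $\{1,\dots,N\}$, so we can reject when a level exceeds $N$. A constraint is checked again only when one of its variables rises, and so the total time is $O(Nm)$.

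Finally, suppose that $\Gamma$ is preserved by mi. We write the constraints as mi-clauses and again keep levels, initially $1$. After each insertion we set $U:=V$ and perform the following for $i=1,\dots,N$:
\[
\begin{array}{l}
K:=\{x\in U\mid\lambda(x)=i\};\qquad D:=\mathrm{Sweep}(U,K);\\[2pt]
U:=U\setminus D;\qquad \lambda(x):=i+1\ \text{ for all }x\in K\setminus D.
\end{array}
\]
We answer `satisfiable' if $U$ is empty afterwards, which is correct by (F3). Otherwise we answer `unsatisfiable' from now on.

Suppose that the current instance has a solution $f$ with values in $\{1,\dots,N\}$. Then $f$ also solves all earlier instances. We claim that $\lambda\le f$ has held throughout. At the start of round $i$, all $x\in U$ satisfy $i\le\lambda(x)\le f(x)$. Those with $f(x)=i$, if there are any, belong to $K$ and form a free set by (F1). Hence they belong to $D$, and only variables with $f(x)>i$ are raised. This proves the claim, and it follows that $U$ is empty after round $N$.

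A variable belongs to $K$ at most once per insertion, plus once for each of the at most $N$ increments of its level. By Lemma~\ref{lem:sweep}, the total time is $O((m+N)m\log m)$.
\end{proof}

A single mi-closed instance can be solved considerably faster.

\begin{theorem}\label{thm:mi}
If the relations of $\Gamma$ are defined by mi-clauses, and in particular if $\Gamma$ is mi-closed, then $\CSP(\Gamma)$ can be solved in time $O(m^{3/2}\sqrt{\log m})$.
\end{theorem}
\begin{proof}
Let $B=\sqrt{m\log m}$. We start with $U=V$ and a queue that contains all variables. When we take a variable $x\in U$ from the queue, we grow the set $\{x\}$ by adding the conclusions of the clauses of $\Phi[U]$ whose bodies it contains. We give up if such a clause has no conclusion, or if the volume exceeds $B$. Otherwise we have found a free set, and we remove it from $U$. This takes time $O(B)$, and it succeeds whenever $x$ lies in a free set of volume at most $B$.

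Whenever a clause leaves $\Phi[U]$, we put its body into the queue. Whenever the queue is empty and $U$ is not, we remove $\mathrm{Sweep}(U,U)$ from $U$. If this set is empty, then there is no free set, and we reject by (F1). If $U$ becomes empty, we accept by (F3).

We claim that there is no free set $S$ of volume at most $B$ when the queue is empty. Otherwise, consider the first moment at which $S$ was free. Either this is the start, or a clause with body in $S$ has just left $\Phi[U]$. In both cases a variable of $S$ entered the queue. By (F2) the search from this variable succeeded and removed it, a contradiction.

So every call of Sweep, except possibly the last, removes volume more than $B$. The total time is $O(mB+(m/B)\,m\log m)$.
\end{proof}

\section{Incremental Reasoning and Datalog}\label{sect:lower}
Our lower bound is based on the following problem.

\cproblem{Cover}{Two lists $A$ and $B$ of $n$ bit strings each, and a Boolean circuit $C(a,b)$ with at most $d$ inputs and gates.}{Is there for every $a\in A$ some $b\in B$ with $C(a,b)=1$?}

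\noindent\textbf{Hypothesis H.} For no $\varepsilon>0$ does Cover have a bounded-error randomized algorithm with running time $n^{2-\varepsilon}d^{O(1)}$.\medskip

If $C$ tests whether two sets are disjoint, then Cover is the complement of the Hitting Set problem. The \emph{Hitting Set conjecture}~\cite{AVW} says that there is no $\varepsilon>0$ such that, for all $c$, this problem can be solved in randomized time $O(n^{2-\varepsilon})$ over a universe of size $c\log n$. Thus the conjecture implies Hypothesis~H. We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite temporal constraint language.
\begin{enumerate}
\item If $\CSP(\Gamma)$ can be solved by Datalog, then it has a deterministic incremental algorithm with total time $m^{1+o(1)}$.
\item If $\CSP(\Gamma)$ cannot be solved by Datalog and Hypothesis~H holds, then for no $\varepsilon>0$ does it have a randomized incremental algorithm with total time $O(m^{2-\varepsilon})$.
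\item If $\CSP(\Gamma)$ is expressible in fixed-point logic, then it has a deterministic incremental algorithm with total time $O(m^2\log m)$.
\end{enumerate}
\end{theorem}

The main step is the lower bound for $\Rm$. Since $x>y$ is $\Rm(x,y,y)$, we may use constraints of the forms $x>y$ and $x>y\vee x>z$. We call $x$ the \emph{head} of such a constraint. A set $G$ of variables is \emph{founded} if it can be listed so that, for every constraint with head in $G$, one of the variables on the right-hand side is listed before the head. An instance is satisfiable if and only if the set of all its variables is founded.

Fix an instance of Cover. By repeating strings and adding a bit, we may assume that $n$ is a power of two and that all strings $a=a[1]\dots a[k]$ in $A$ start with $1$. For each $b\in B$ we build a circuit $C_b$ of size $O(d)$ that has only binary AND and OR gates, and whose inputs are the \emph{literals} $(i,\beta)\in\{1,\dots,k\}\times\{0,1\}$. If exactly the literals $(i,a[i])$ are true, then the output gate of $C_b$ has the value $C(a,b)$. To obtain $C_b$, fix $b$ in $C$, push negations to the inputs, and replace the constants $1$ and $0$ by the literals $(1,1)$ and $(1,0)$.

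Take a complete binary tree whose leaves are the entries of $B$. Each node has one \emph{current block} of variables, and possibly several \emph{retired} ones. A block contains a variable $x[i,\beta]$ for each literal, and a variable $s$. To \emph{create} a block, we take fresh variables and assert the following constraints.
\begin{itemize}
\item At a leaf $b$, the block has a variable for every gate of $C_b$, where the $x[i,\beta]$ are the inputs and $s$ is the output gate. For an AND gate $g$ with inputs $g',g''$ we assert $g>g'$ and $g>g''$. For an OR gate we assert $g>g'\vee g>g''$.
\item At an inner node, denote the variables in the current blocks of the two children by one and two primes. We assert $s>s'\vee s>s''$. For all literals we also assert $x'[i,\beta]>x[i,\beta]$ and $x''[i,\beta]>x[i,\beta]$.
\end{itemize}
There are three operations.
\begin{itemize}
\item $\mathrm{Init}$ creates blocks for all nodes, from the leaves to the root.
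\item $\mathrm{Ask}(a)$ asserts $x[i,1-a[i]]>s$ in the current block of the root, for all $i$.
\item $\mathrm{Renew}(b)$ retires the current blocks on the path from $b$ to the root, and then creates new blocks along this path, from $b$ upwards.
\end{itemize}
Init asserts $O(nd)$ constraints, and the other operations assert $O(d\log n)$ constraints each. No operation asserts a constraint whose head is retired.

\begin{lemma}\label{lem:tree}
Suppose that $C(a_j,b_j)=1$ for $j=1,\dots,t$, and let $a\in A$. The instance produced by
\[ \mathrm{Init},\ \mathrm{Ask}(a_1),\ \mathrm{Renew}(b_1),\ \dots,\ \mathrm{Ask}(a_t),\ \mathrm{Renew}(b_t),\ \mathrm{Ask}(a) \]
is satisfiable if and only if $C(a,b)=1$ for some $b\in B$.
\end{lemma}
\begin{proof}
Whenever a node gets a new block, so does its parent. Hence every current block was created with the blocks that are now current at its children. Also, the only constraints with head $x[i,\beta]$ in the current root block are those of $\mathrm{Ask}(a)$.

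Let $f$ be a solution. Call a variable \emph{low} if its value is at most that of $s$ in the current root block. Descending from the root, we find a leaf $b$ whose current variable $s$ is low. The variables $x[i,1-a[i]]$ are not low at the root, and so they are not low in any current block. A low AND gate has two low inputs, and a low OR gate has at least one. By induction, all low gates in the current block of $b$ evaluate to $1$ on $a$. Hence $C(a,b)=1$.

For the converse we use induction on $t$, and prove at the same time that the set $G$ of retired variables is founded. This is trivial for $t=0$. Let $C(a,b)=1$, and let $P$ be the set of variables in the current blocks on the path between $b$ and the root. We list $G$ first. Then we list $P$ in the following order:
\begin{enumerate}
\item the variables $x[i,a[i]]$, from the root down to $b$;
\item the gates of $C_b$ that evaluate to $1$ on $a$, in topological order;
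\item the variables $s$ of the inner nodes, from $b$ up to the root;
\item the variables $x[i,1-a[i]]$, from the root down to $b$;
\item the remaining gates of $C_b$, in topological order.
\end{enumerate}
Below the root, a constraint with head $x[i,\beta]$ refers to a block of the parent node. That block is either retired or part of $P$. So this list shows that $G\cup P$ is founded. It remains founded after $\mathrm{Renew}(b)$ and under all later operations, which completes the induction.

We extend the list to the other current blocks. We first list their variables $x[i,\beta]$ from the top down, then their gates, and then the variables $s$ of inner nodes from the bottom up. Thus the instance is satisfiable.
\end{proof}

To continue after $\mathrm{Ask}(a)$ we need a string $b$ with $C(a,b)=1$, and the incremental algorithm does not provide one. We therefore compute such strings by exhaustive search, but only for a small random sample of $A$.

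\begin{proposition}\label{prop:rmin}
If $\CSP(\{\Rm\})$ has a randomized incremental algorithm with total time $O(m^{2-\varepsilon})$ for some $0<\varepsilon<1$, then Hypothesis~H fails.
\end{proposition}
\begin{proof}
Let $T=\lceil n^{1-\varepsilon/2}\rceil$. Init together with $T$ rounds of Ask and Renew asserts $m=O(nd\log n)$ constraints. By taking the majority of $O(\log n)$ independent copies, we get an algorithm $\mathcal A$ whose answers are each wrong with probability at most $1/(10n)$. Its expected total time on every sequence of this length is at most some $L=n^{2-\varepsilon}(d\log n)^{O(1)}$. We solve Cover as follows.
\begin{enumerate}
\item Choose $t\in\{0,\dots,T-1\}$ and $a_1,\dots,a_t\in A$ uniformly and independently.
\item For each $a_j$, search $B$ for some $b_j$ with $C(a_j,b_j)=1$. Reject if there is none.
\item Run $\mathcal A$ on $\mathrm{Init},\mathrm{Ask}(a_1),\mathrm{Renew}(b_1),\dots,\mathrm{Ask}(a_t),\mathrm{Renew}(b_t)$.
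\item For each $a\in A$, continue the run with $\mathrm{Ask}(a)$, and reject if the last answer is `unsatisfiable'. Then undo all changes that $\mathcal A$ made to its memory during $\mathrm{Ask}(a)$.
\item Accept.
\end{enumerate}
The constraints do not depend on the random bits of $\mathcal A$. So, given the choices in step~1, each test in step~4 is distributed like a run of $\mathcal A$ on a fixed sequence. By Lemma~\ref{lem:tree} and the union bound, the result is correct with probability at least $9/10$.

We bound the expected time on a positive instance of Cover. Step~2 takes time $O(Tnd)$, and step~3 takes expected time $O(L)$. For step~4, imagine a run with all $T$ rounds, where $a_1,\dots,a_T$ are random. Let $c_j$ be the expected time that $\mathcal A$ spends on $\mathrm{Ask}(a_j)$ in this run. Then $c_1+\dots+c_T\le L$.

Given $t$, the test for a uniformly random $a\in A$ has the same distribution as $\mathrm{Ask}(a_{t+1})$ in the imagined run. Undoing a test costs only a constant factor more, if we log the writes. Hence step~4 takes expected time
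\[ O\Bigl(n\cdot\frac{c_1+\dots+c_T}{T}\Bigr)=O(nL/T). \]
Altogether the expected time is at most some $M=n^{2-\varepsilon/2}(d\log n)^{O(1)}$.

On negative instances we have no such bound, so we stop and reject after $10M$ steps. This cannot increase the error on negative instances. On positive instances it adds at most $1/10$, by Markov's inequality. The resulting algorithm contradicts Hypothesis~H.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Gamma$ is preserved by a constant operation, then an instance is satisfiable unless it uses an empty relation. Apart from this case, the first item follows from Theorem~\ref{thm:BR}, Corollary~\ref{cor:OH}, and Proposition~\ref{prop:OH}. The third follows from Theorems~\ref{thm:BR} and~\ref{thm:quadratic}.

For the second item we again use Theorem~\ref{thm:BR}. If $\Gamma$ pp-constructs $(\mathbb Q,\Rm)$, we are done by Lemma~\ref{lem:pp} and Proposition~\ref{prop:rmin}. Otherwise $\Gamma$ pp-constructs the 1-in-3 relation, which pp-defines all Boolean relations. So circuit satisfiability reduces to $\CSP(\Gamma)$ in linear time.

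It remains to reduce Cover to the satisfiability of a circuit of size $O(nd\log^2n)$. The input of this circuit is a string $b_a$ for every $a\in A$, and the circuit checks that $C(a,b_a)=1$. To check that all $b_a$ occur in $B$, it sorts them together with $B$ by a sorting network, placing the entries of $B$ first among equal strings. It then verifies that each $b_a$ has a predecessor and equals it.
\end{proof}

\section{Single Instances and B\"uchi Games}
For a single instance, Datalog is no longer the borderline, as Proposition~\ref{prop:OH} and Theorem~\ref{thm:mi} show. Here we compare temporal reasoning with the following two problems. We know of no algorithm with running time $O(m^{2-\varepsilon})$, in the input size $m$, for either of them; see~\cite{CH} and~\cite{Wie} for the essentially quadratic bounds.

\cproblem{B\"uchi}{A directed graph with a start vertex $v_0$ and a set of accepting edges. Each vertex has two outgoing edges and belongs to Eve or to Adam, who chooses the next edge there.}{Can Eve force the play from $v_0$ to use accepting edges infinitely often?}

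\cproblem{Kernel}{A system of equations of the form $x+y+z=0$ over $\mathbb F_2$.}{Does it have a non-zero solution?}

Arbitrary B\"uchi games and homogeneous systems can be brought into these forms in linear time. We use the relations
\begin{align*}
W&=\{(x,y,z)\mid x>y\vee x>z\vee x=y=z\},\\
I&=\{(x,y,z)\mid x=y\rightarrow y=z\},\\
M&=\{(x,y,z)\mid x\ge y\vee x\ge z\},\\
X&=\{(x,y,z)\mid \text{the minimum is attained exactly twice}\}.
\end{align*}
The relations $W$ and $I$ are ll-closed, and $M$ is min-closed. A reduction may exchange the two answers.

\begin{proposition}\label{prop:hard}
B\"uchi reduces in linear time to $\CSP(\{W,I,\le,<\})$ and to $\CSP(\{M,<\})$. Kernel reduces in linear time to $\CSP(\{X,<\})$.
\end{proposition}
\begin{proof}
Let the game have $n$ vertices. In the first two reductions there is a variable $x_v$ for each vertex and a variable $x_e$ for each edge.

The first reduction has one more variable $\top$. We require that all variables are at most $\top$, and that $x_{v_0}<\top$. For an edge $e$ that leads to $w$, we assert $I(x_w,\top,x_e)$ if $e$ is accepting, and $W(x_e,x_w,\top)$ otherwise. For a vertex $v$ with outgoing edges $e$ and $e'$, we assert $W(x_v,x_e,x_{e'})$ if $v$ belongs to Eve. If it belongs to Adam, we assert $x_e\le x_v$ and $x_{e'}\le x_v$.

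Given a solution, Eve always chooses an edge with $x_e\le x_v$. Then the values along the play stay below $\top$, and they strictly decrease over every non-accepting edge. So Eve wins.

Conversely, suppose that $v_0$ lies in Eve's winning region $E$. Put $\top=n+1$. For $v\in E$, let $x_v\in\{1,\dots,n\}$ be the least number of moves in which Eve can force an accepting edge while staying in $E$. For an edge $e$ to a vertex $w\in E$, put $x_e=0$ if $e$ is accepting, and $x_e=x_w+\frac12$ otherwise. All other variables get the value $\top$. For $v\in E$, the inequality $x_e<x_v$ holds for some outgoing edge if $v$ is Eve's, and for both if $v$ is Adam's. If $v\notin E$ is Eve's, then neither outgoing edge leads to $E$. So all constraints hold.

For the second reduction, note that $M$ and $<$ pp-define all disjunctions used below. For an edge $e$ that leads to $w$, we assert $x_e>x_w\vee x_e>x_{v_0}$ if $e$ is accepting, and $x_e\ge x_w\vee x_e>x_{v_0}$ otherwise. At Eve's vertices we assert $x_v\ge x_e$ and $x_v\ge x_{e'}$. At Adam's vertices we assert $M(x_v,x_e,x_{e'})$.

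Given a solution, Adam always chooses an edge with $x_e\le x_v$. The values along the play then never exceed $x_{v_0}$. Hence they never increase, and they drop at every accepting edge. So Adam wins.

Conversely, suppose that Adam wins from $v_0$, and fix a positional strategy that wins on his whole winning region. For $v$ in this region, let $x_v\le n$ be the largest number of accepting edges in a play from $v$ that follows the strategy. For an edge $e$ to such a vertex $w$, put $x_e=x_w+1$ if $e$ is accepting, and $x_e=x_w$ otherwise. Giving all other variables the value $n+2$ yields a solution.

For the third reduction (cf.~\cite{BR} for the connection between $X$ and linear equations), observe that $\Rm(x,y,z)$ is equivalent to
\[ \exists h,y',z'\,\bigl(X(h,y',z')\wedge h<x\wedge y<y'\wedge z<z'\bigr). \]
With a chain of $\Rm$ constraints we assert that a new variable $s$ is larger than at least one variable of the system. For each equation $x+y+z=0$ we take a fresh variable $h$ and assert $X(x,y,h)$ and $X(h,z,s)$.

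Given a solution, consider the minimum over $s$, the variables $h$ of the equations, and the variables of the system. The indicator of this minimum satisfies $s=0$, $h=x+y$, and $h=z$ over $\mathbb F_2$. So it gives a non-zero solution of the system. Conversely, given such a solution, assign $0$ to its support, and $1$ to $s$ and to the other variables of the system. Put $h=0$ if exactly one of $x$ and $y$ is in the support, and $h=2$ otherwise. This satisfies the constraints.
\end{proof}

\begin{theorem}\label{thm:static}
Let $\Gamma$ be a finite temporal constraint language that contains $<$.
\begin{enumerate}
\item If $\Gamma$ contains $\le$ and $I$, then $\CSP(\Gamma)$ can be solved in time $m^{1+o(1)}$, or B\"uchi reduces to it in linear time, or it is NP-complete.
\item If $\Gamma$ is preserved neither by ll nor by dual ll, then $\CSP(\Gamma)$ can be solved in time $O(m^{3/2}\sqrt{\log m})$, or B\"uchi or Kernel reduces to it in linear time, or it is NP-complete.
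\end{enumerate}
\end{theorem}
\begin{proof}
No constant operation preserves $<$. By Theorem~\ref{thm:BK} and duality, we may assume that $\Gamma$ is preserved by ll, min, mi, or mx.

For the first item, note that $I$ is not shuffle-closed, since shuffling $(1,2,0)$ with $(0,0,0)$ gives $(1,1,0)$. So $\Gamma$ is ll-closed. If all its relations are defined by narrow clauses, Proposition~\ref{prop:OH} applies.

Otherwise there are $R\in\Gamma$ and $t\notin R$ such that $t$ satisfies all narrow clauses that hold on $R$. The clause of Lemma~\ref{lem:critical} is then weak and has width $l\ge2$. Its strict version fails on $t$, and therefore does not hold on $R$. So some $s_0\in R$ satisfies $\theta$ and $z_0=\dots=z_l$. Consider
\[ R\wedge\theta\wedge z_0=a\wedge b\le z_1\wedge c\le z_2\wedge\dots\wedge c\le z_l, \]
where the variables of $R$ are existentially quantified. If this formula holds, and $a\le b$ and $a\le c$, then the clause forces $z_0=\dots=z_l$, and hence $a=b=c$. Conversely, the formula is satisfied by an automorphic image of $s_0$ if $a=b=c$, of $s_1$ if $a>b$, and of $s_2$ if $a>c$. So it defines $W$, and Proposition~\ref{prop:hard} applies.

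For the second item, $\Gamma$ is shuffle-closed. If the min-sets of all projections of its relations are closed under intersection, we use Lemma~\ref{lem:miclauses} and Theorem~\ref{thm:mi}. Otherwise $\Gamma$ is preserved by min or mx, and some projection has min-sets $P$ and $Q$ such that $P\cap Q$ is not a min-set. Then $P\cap Q$, $P\setminus Q$, and $Q\setminus P$ are non-empty. We substitute $x$, $y$, and $z$, respectively, at these positions. We require all other positions to be larger than $x$, and quantify them existentially. This pp-defines a relation $T(x,y,z)$. Shuffling the tuples for $P$ and $Q$, in both orders, shows that $T$ contains $(0,0,1)$ and $(0,1,0)$. By the choice of $P$ and $Q$, the set $\{x\}$ is not a min-set of $T$.

Suppose that $\Gamma$ is preserved by mx. Then $\{y,z\}$ is a min-set of $T$ as well. No set of odd size is a min-set, because otherwise $\{x\}$ would be one. Hence $T=X$.

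Suppose that $\Gamma$ is preserved by min. Then $T$ contains all triples with $x=\min(y,z)$, and $T\subseteq M$. If neither $T(x,x,y)$ nor $T(x,y,x)$ defines $x\le y$, then $T$ contains $(1,1,0)$ and $(1,0,1)$, and hence $(1,0,0)$. In that case $T(y,x,x)$ defines $x\le y$. So $\le$ is pp-definable, and $\exists h\,(T(h,y,z)\wedge h\le x)$ defines $M$.

In both cases Proposition~\ref{prop:hard} applies.
\end{proof}

\section{Conclusion}
Under the Hitting Set conjecture, a finite temporal language has an incremental algorithm with total time $O(m^{2-\varepsilon})$ for some $\varepsilon>0$ precisely if it can be solved by Datalog, and then almost-linear time suffices. The relation $\Rm$, which defeats local consistency, is thus also the obstruction to fast incremental reasoning.

Two questions remain open. For the mx-closed languages outside fixed-point logic, we have no upper bound that matches Theorem~\ref{thm:main}. For single instances, Theorem~\ref{thm:static} leaves out ll-closed languages such as the one consisting of $W$, $<$, and the relation $u=v\rightarrow(x\ge z\wedge x>u)$. For this language we know neither an algorithm with running time $O(m^{2-\varepsilon})$ nor a reduction from B\"uchi games.

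\end{document}
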